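\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\UBD}{\mathrm{UBD}}
\newcommand{\LBD}{\mathrm{LBD}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\Cyc}{\textup{\textsc{Cycling}}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title[The Complexity of Cycling in OA]{Constraint Qualifications, Rounding, and the Complexity of Cycling in Outer Approximation}
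\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The outer approximation algorithm for convex mixed-integer nonlinear programs can cycle if a constraint qualification fails in a subproblem or if the subproblems are solved inexactly. The usual convergence conditions are sufficient but not necessary, and we ask whether the problems on which the algorithm cycles can be recognized without running it. We prove that deciding whether it cycles is $\EXP$-complete, so that exponential time is unconditionally required. This holds for problems with one continuous variable and a Euclidean ball as the only nonlinear constraint, even when the algorithm is started at the optimal solution and Slater's condition fails at a single, known integer assignment. If Slater's condition holds at every assignment but the subproblem solutions are rounded up or down to a fixed number of bits, then deciding whether cycling is possible is $\NEXP$-complete. In contrast, when extended cutting planes are used as a fallback, finite convergence is equivalent to a condition on the optimal solutions alone, and deciding it for the same class of problems is $\PNP$-complete.
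\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
The outer approximation (OA) algorithm of Duran and Grossmann \cite{duran}, in the form given by Fletcher and Leyffer \cite{fletcher}, is a standard method for convex mixed-integer nonlinear programming (MINLP). It alternates between two subproblems. A mixed-integer linear programming (MILP) relaxation proposes an integer assignment, and a nonlinear programming (NLP) subproblem for that assignment supplies the point at which the next cut is generated. If the NLP subproblems satisfy a constraint qualification and are solved exactly, then no assignment is visited twice. Assumptions of this kind remain in use in recent variants of the algorithm \cite{wei}, and the conic version can also fail without them \cite{lubin}.

Tamm and Kronqvist \cite{tamm} recently studied what happens when these assumptions are dropped. They show that a failed constraint qualification, or a small error in a subproblem that nearly violates Slater's condition, can make an assignment reappear. They call this cycling. As a remedy, they analyse a fallback suggested in \cite{kronqvist}, in which a repeated assignment is met with a cut from the extended cutting plane (ECP) algorithm \cite{westerlund}. They prove finite convergence when a constraint qualification holds at the optimal assignments.

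A degenerate assignment does harm only if the algorithm visits it, and cuts generated elsewhere may prevent the visit. A constraint qualification at every assignment is therefore more than OA needs. In this paper, we ask what the exact condition is. Can one tell from the problem data whether OA will cycle?

We show that there is essentially no shortcut to running the algorithm. Our problems have the form of the running example of \cite{tamm}, with one continuous variable and one ball constraint, except that there are many binary variables, subject to linear constraints. For this class we prove three results.
\begin{enumerate}[(i)]
\item Deciding whether OA cycles is $\EXP$-complete (Theorem~\ref{thm:exact}).
\item Deciding whether OA can cycle when each NLP solution is rounded in its last bit is $\NEXP$-complete, even if Slater's condition holds at every assignment (Theorem~\ref{thm:rounded}).
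\item Deciding whether OA with the ECP fallback converges finitely is $\PNP$-complete (Theorem~\ref{thm:fallback}).
\end{enumerate}
The first two results give lower bounds that depend on no conjecture. In particular, predicting cycling cannot be done in polynomial time even when an optimal solution of the problem is supplied. The third rests on the observation that the condition of \cite{tamm}, stated in terms of multipliers, is also necessary.

Earlier negative results for OA concern the number of iterations. Fletcher and Leyffer \cite{fletcher} give a problem on which every assignment is visited, and Hijazi, Bonami and Ouorou \cite{hijazi} show that one ball constraint can force exponentially many iterations. Those runs are long but easy to predict. The complexity of predicting a run has been studied for the simplex method by Disser and Skutella \cite{disser}, by Adler, Papadimitriou and Rubinstein \cite{adler}, and by Fearnley and Savani \cite{fearnley}, who prove $\PSPACE$-completeness for Dantzig's rule. The simplex method only stores a basis, so $\PSPACE$ is an upper bound there. The OA algorithm keeps all its cuts, and we use them as a memory of exponential size. We know of no earlier result on the complexity of predicting OA.

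The proof uses several known ideas. Greedy selection of an independent set can simulate a computation \cite{cook}, and describing a graph succinctly typically raises the complexity of a problem by one exponential \cite{papadimitriou}; see \cite{gupta} for a recent result that combines the two. Graphs of polynomials over a finite field form large families of sets with small intersections \cite{kautz}. What we add is that OA on a ball carries out such a greedy selection, in the manner of a lexicographic code \cite{conway}, and that rounding errors can supply nondeterministic choices.

Section~\ref{sec:background} describes the algorithm and the problem class. Section~\ref{sec:cycling} illustrates how cycling depends on earlier cuts and defines the decision problems. In Section~\ref{sec:encoding}, we construct problems on which OA simulates a Turing machine. The three theorems are proved in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes.

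\section{Background}\label{sec:background}
As in \cite{tamm}, a convex MINLP is written as
\begin{equation}\label{eq:P}\tag{$P$}
\begin{array}{rl}
\min & f(x,y)=c^\top x+d^\top y\\
\text{s.t.} & g(x,y)\le 0,\\
& x\in\X,\ y\in\Y,
\end{array}
\end{equation}
where $\X\subset\R^n$ is a nonempty polytope, $\Y\subset\Z^m$ is finite, and the components of $g$ are convex and continuously differentiable. The optimal value is $f^*$. Fixing $y=\hat y$ gives the subproblem $\mathrm{NLP}(\hat y)$. The gradient cut for $g_i$ at a point $\hat z$ is
$$g_i(\hat z)+\nabla g_i(\hat z)^\top(z-\hat z)\le 0.$$

The OA algorithm receives an assignment $y^0\in\Y$ and a tolerance $\delta\ge0$. It starts with $\UBD=\infty$ and no cuts. Iteration $k$, in which we say that $y^k$ is \emph{visited}, consists of three steps.
\begin{enumerate}[1.]
\item If $\mathrm{NLP}(y^k)$ is feasible, let $a^k$ be a solution and replace $\UBD$ by $\min\{\UBD,f(a^k,y^k)\}$. Otherwise, let $a^k$ minimize the constraint violation over $\X$.
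\item Add the gradient cuts at $(a^k,y^k)$.
\item Minimize $f$ over $\X\times\Y$ subject to all cuts. Stop if this MILP is infeasible or if its optimal value $\LBD$ satisfies $\UBD-\LBD\le\delta$. Otherwise, let $y^{k+1}$ be an optimal assignment.
\end{enumerate}
For definiteness, ties in the MILP are broken lexicographically in $y$. Our hardness results do not depend on this rule.

The classes $\EXP$ and $\NEXP$ contain the languages decidable in deterministic and nondeterministic time $2^{\mathrm{poly}}$, and $\PNP$ contains those decidable in polynomial time with an $\NP$ oracle. Completeness refers to polynomial-time many-one reductions. See \cite{arora} for these notions and for the time hierarchy theorems.

\subsection{Ball problems}\label{subsec:ball}
A \emph{ball problem} is a problem of the form
\begin{equation}\label{eq:ball}
\begin{array}{rl}
\min & -x+d^\top y\\
\text{s.t.} & x^2+\|y\|^2\le\rho,\\
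& x\in[-u,u],\\
& y\in\Y=\{y\in\{0,1\}^m\colon Ay\le b\},
\end{array}
\end{equation}
with rational data and $u>0$, together with a starting assignment $y^0\in\Y$. Up to a scaling of the objective, the running example of \cite{tamm} is a case with $m=1$.

Step~1 can be carried out in closed form. It returns
$$\bar x(y)=\min\Bigl\{u,\sqrt{\rho-\|y\|^2}\Bigr\}$$
if $\|y\|^2\le\rho$, and $\bar x(y)=0$ otherwise. Slater's condition holds if $\|y\|^2<\rho$. If $\|y\|^2=\rho$, then $x=0$ is the only feasible point, and it does not satisfy the Karush--Kuhn--Tucker (KKT) conditions. The gradient cut at $(a,\hat y)$ is
\begin{equation}\label{eq:cut}
2ax+2\hat y^\top y\le\rho+a^2+\|\hat y\|^2.
\end{equation}
For $a>0$, it bounds $x$ from above at every assignment $y$, and the bound is stronger the more $y$ overlaps with $\hat y$.

\section{Cycling}\label{sec:cycling}
We say that a run \emph{cycles} if, in some iteration, it does not stop and $y^{k+1}\in\{y^0,\dots,y^k\}$. For a ball problem solved in exact arithmetic, the same cut is then generated again and the run never ends. The following example shows that cycling is not determined by the degenerate subproblem alone.

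\begin{example}\label{ex:order}
Let $\rho=u=3$ and $\delta=0$. Let $\Y$ consist of the vectors $y^0,y',y'',y^\dagger\in\{0,1\}^7$ with supports
$$\{1,2\},\qquad\{3,4\},\qquad\{4,5\},\qquad\{5,6,7\}.$$
Choose $d$ so that $-d^\top y$ equals $2$, $\theta$, $1/2$ and $1/4$ at these points, where $1/4<\theta<1$. Slater's condition fails only at $y^\dagger$. At each other assignment $\hat y$, the NLP solution is $1$ and the cut is $x\le3-\hat y^\top y$.

The first iteration gives $\UBD=-3$, which is the optimal value. From then on, an assignment has MILP value below $-3$ exactly when it does not overlap a visited one. If $\theta<1/2$, the algorithm visits $y''$. This cut disposes of both $y'$ and $y^\dagger$, and the algorithm stops. If $\theta>1/2$, it visits $y'$, whose cut disposes of $y''$. Nothing then prevents a visit to $y^\dagger$. The cut there is $y_5+y_6+y_7\le3$, which is redundant, and the algorithm cycles.
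\end{example}

To include non-exact solutions, we use a very mild error model. Let $\eps\in\{2^{-4},2^{-5},\dots\}$. In a \emph{run of precision $\eps$}, Step~1 returns one of the numbers
$$\eps\lfloor\bar x(y^k)/\eps\rfloor,\qquad\eps\lceil\bar x(y^k)/\eps\rceil,$$
and this number is used both for the cut and for $\UBD$. The direction of rounding may differ between iterations. All other operations are exact. The run of precision $0$ is the exact run. For each fixed $\eps$, we consider the following decision problem.

\medskip
\noindent$\Cyc_\eps$: Given a ball problem and a rational $\delta\ge0$, does some run of precision $\eps$ cycle?
\medskip

Simulating the algorithm gives the following upper bounds.

\begin{lemma}\label{lem:membership}
The problem $\Cyc_0$ is in $\EXP$, and $\Cyc_\eps$ is in $\NEXP$ for $\eps>0$.
\end{lemma}
\begin{proof}
Every run stops or cycles within $|\Y|\le2^m$ iterations. By \eqref{eq:cut}, each cut is either an upper bound on $x$ depending on $y$, or a condition on $y$ alone. Each MILP can thus be solved by enumerating assignments and cuts. The numbers to be compared have the form $\alpha+\alpha'\sqrt{\alpha''}$ with rationals of polynomial size, and two such numbers can be compared in polynomial time. For $\eps>0$, we guess the at most $2^m$ rounding directions.
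\end{proof}

\section{Encoding a computation in the cuts}\label{sec:encoding}
In Example~\ref{ex:order}, one visit prevents a second and thereby allows a third. We now extend this to a computation of exponential length. We first describe the computation as a greedy selection in a graph, then represent the vertices by integer assignments, and finally show that OA performs the selection.

\subsection{The graph}
Let $\Lambda\in\NEXP$ and let $\omega$ be an input word. We use the standard description of $\Lambda$ by a deterministic one-tape machine $M$ and a number $T=2^\kappa\ge4$, where $\kappa$ is a polynomial in $|\omega|$. The tape initially holds $\omega$ on one track and a witness $\beta=(\beta_0,\dots,\beta_{T-1})\in\{0,1\}^T$ on another. The machine stays within cells $0,\dots,T-1$ and halts on cell $0$ within $T-1$ steps. We have $\omega\in\Lambda$ if and only if $M$ accepts for some $\beta$. If $\Lambda\in\EXP$, we choose $M$ so that it ignores $\beta$.

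Let $\gamma_{t,i}\in\Gamma$ be the content of cell $i$ at time $t$, including the state if the head is there. The halting configuration is repeated. The alphabet $\Gamma$ depends only on $M$, and there is a map $F\colon\Gamma^3\to\Gamma$ such that
$$\gamma_{t,i}=F(\gamma_{t-1,i-1},\gamma_{t-1,i},\gamma_{t-1,i+1}).$$
Cell indices are read modulo $T$, which is harmless since the head never crosses the ends. The initial symbol $\gamma_{0,i}=\iota(i,\beta_i)$ is computable in polynomial time from $\omega$, $i$ and $\beta_i$. The symbol $\gamma_{T-1,0}$ shows whether $M$ accepts.

A vertex is a triple $(t,i,\tau)$, consisting of a \emph{position} $(t,i)$ and a \emph{type} $\tau$. The set $\Sigma$ of types consists of $\mathsf{start}$, $\mathsf{trigger}$, $\mathsf{zero}$, $\mathsf{one}$, the elements of $\Gamma^3$, and $\mathsf{end}$. We identify these with $0,\dots,|\Sigma|-1$ in this order. With $i$ ranging over $0,\dots,T-1$, the vertices are:
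\begin{itemize}
\item the start $v^0=(0,0,\mathsf{start})$ and the target $v^\dagger=(T,0,\mathsf{end})$;
\item the triggers $(0,i,\mathsf{trigger})$;
\item $(0,i,\mathsf{zero})$ and $(0,i,\mathsf{one})$, which carry the symbols $\iota(i,0)$ and $\iota(i,1)$;
\item $(t,i,\alpha)$ for $1\le t\le T-1$ and $\alpha=(\alpha_{-1},\alpha_0,\alpha_1)\in\Gamma^3$, which carries the symbol $F(\alpha)$.
\end{itemize}
Vertices that carry a symbol are called \emph{cell vertices}. A \emph{soft edge} joins $(0,i,\mathsf{trigger})$ to $(0,i,\mathsf{zero})$ for each $i$. \emph{Hard edges} join:
\begin{itemize}
\item $(0,i,\mathsf{zero})$ to $(0,i,\mathsf{one})$;
\item $(t,i,\alpha)$ to each cell vertex at position $(t-1,i+j)$ whose symbol is not $\alpha_j$, for $j\in\{-1,0,1\}$;
\item $v^\dagger$ to each cell vertex at position $(T-1,0)$ whose symbol is not accepting.
\end{itemize}
The \emph{rank} of a vertex is
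$$\rk(t,i,\tau)=(tT+i)|\Sigma|+\tau<N:=(T^2+1)|\Sigma|.$$

Given $\beta$, scan the vertices by increasing rank. \emph{Select} the current vertex if none of its hard neighbours has been selected, except that $(0,i,\mathsf{zero})$ is passed over when $\beta_i=1$.

\begin{lemma}\label{lem:greedy}
The start and all triggers are selected. At each position $(t,i)$ with $t<T$, exactly one cell vertex is selected, and it carries $\gamma_{t,i}$. The target is selected if and only if $M$ accepts with witness $\beta$.
\end{lemma}
\begin{proof}
The start and the triggers have no hard neighbours. The vertex $(0,i,\mathsf{zero})$ has no hard neighbour of lower rank, so it is selected exactly when $\beta_i=0$. The only hard neighbour of $(0,i,\mathsf{one})$ of lower rank is $(0,i,\mathsf{zero})$, so it is selected exactly when $\beta_i=1$. This proves the claim for $t=0$.

Suppose that the claim holds for $t-1$. The neighbours of $(t,i,\alpha)$ of lower rank lie in row $t-1$, and none of them is selected exactly when $\alpha_j=\gamma_{t-1,i+j}$ for all three $j$. One $\alpha$ has this property, and it satisfies $F(\alpha)=\gamma_{t,i}$. The statement about the target follows from the case $(t,i)=(T-1,0)$.
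\end{proof}

\subsection{The integer assignments}
By \eqref{eq:cut}, assignments interact through their inner products. The next lemma represents the graph by inner products in polynomial dimension. The exact value on soft edges will be needed for the rounding errors.

\begin{lemma}\label{lem:embedding}
In time polynomial in $|\omega|$, one can construct an integer system $Ay\le b$, integers $w$, $s_0$, $B\ge2$ and a rational $D$ with
\begin{equation}\label{eq:parameters}
2B\le D\le s_0\le2BD,
\end{equation}
such that the following holds. The binary solutions of the system are in bijection $v\mapsto y(v)$ with the vertices, and $y(v)$ is computable in polynomial time. The binary digits of $tT+i$ and the indicators of the types are among the coordinates of $y(t,i,\tau)$. Furthermore, $\|y(v)\|^2=w$ for $v\ne v^\dagger$, and $\|y(v^\dagger)\|^2=w+B^2$. Finally, for $v\neq v^\dagger$, the number $s(v,v')=w-y(v)^\top y(v')$ satisfies
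$$
\begin{array}{ll}
s(v,v')\le s_0-D & \text{if $v'=v$ or $vv'$ is a hard edge},\\
s(v,v')=s_0 & \text{if $vv'$ is a soft edge},\\
s(v,v')\ge s_0+D & \text{otherwise}.
\end{array}
$$
\end{lemma}
\begin{proof}
We first split the edges into matchings. An edge from $(t,i,\tau)$ to a vertex $(t',i',\tau')$ of higher rank receives the colour
$$(\tau,\ \tau',\ t\bmod2,\ t'-t,\ (i-i')\bmod T).$$
The last two entries take two and three values, so the number of possible colours depends only on $M$. A colour and a vertex determine which end of such an edge the vertex can be: by its type if $t'=t$, and by the parity of its row if $t'=t+1$. They then determine the other end. Hence each colour class is a matching. The soft edges form one class.

Let $E_1,\dots,E_B$ be a list that contains the soft class once and every other class, possibly empty, twice. Let $\nu_h(v)$ be the end of lower rank of the edge of $E_h$ at $v$, and let $\nu_h(v)=v$ if there is no such edge. This map is computable in polynomial time. For $v\ne v'$, we have $\nu_h(v)=\nu_h(v')$ if and only if $vv'\in E_h$.

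Next, we encode the vertices as sets. Let $K=2\kappa+1$, and let $q\ge\max\{4BK,|\Sigma|\}$ be the smallest such prime. For $v=(t,i,\tau)$, let $\xi_1,\dots,\xi_K$ be the binary digits of $tT+i$. Let $S(v)\in\{0,1\}^{q^2}$ be the indicator vector of the graph of the polynomial
$$\tau+\xi_1Z+\dots+\xi_KZ^K$$
over the field with $q$ elements. Then $\|S(v)\|^2=q$, and $S(v)^\top S(v')\le K$ for $v\ne v'$. If $v\ne v'$ have the same position, their polynomials differ by a nonzero constant, and $S(v)^\top S(v')=0$. Define
$$C(v)=\bigl(S(\nu_1(v)),\dots,S(\nu_B(v))\bigr).$$
Then $\|C(v)\|^2=Bq$, and for $v\ne v'$,
\begin{equation}\label{eq:codes}
C(v)^\top C(v')\ \begin{cases}
\ge2q & \text{if $vv'$ is a hard edge},\\
=q & \text{if $vv'$ is a soft edge},\\
\le BK & \text{otherwise}.
\end{cases}
\end{equation}
To see the middle case, let $v$ be a trigger and $v'$ its neighbour. Then $\nu_h(v)=v$ for all $h$. All hard neighbours of $v'$ have higher rank than $v'$, so $\nu_h(v')=v'$ except for the soft class. The soft class contributes $q$, and every other class contributes $0$.

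It remains to impose this encoding by linear inequalities. Construct a NAND circuit of polynomial size with input $\xi\in\{0,1\}^K$ and the following outputs for each $\tau\in\Sigma$: a bit $\chi_\tau$ that tells whether $(\xi,\tau)$ describes a vertex, and a vector $C^\tau$ that equals $C(\xi,\tau)$ if it does. Let $W$ be the total number of inputs and gates, and let $L=W+1$. The vector $y$ has four parts.
\begin{enumerate}[(a)]
\item For each input and gate, it has variables $z_j,\bar z_j$ with $z_j+\bar z_j=1$. A gate $j$ with inputs $j',j''$ is imposed by $2\le z_{j'}+z_{j''}+2z_j\le3$.
\item It has variables $e_\tau$ with $\sum_\tau e_\tau=1$ and $e_\tau\le\chi_\tau$.
\item It has $L$ copies of a vector $C$, subject to $\pm(C_l-C^\tau_l)\le1-e_\tau$ for all $l$ and $\tau$.
\item It has $B^2$ copies of $e_{\mathsf{end}}$.
\end{enumerate}
The binary solutions correspond bijectively to the vertices, and $C=C(v)$ in $y(v)$. The norms are as claimed with $w=W+1+LBq$. For $v\ne v'$, part (d) contributes nothing to the inner product, so
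$$y(v)^\top y(v')=\zeta+L\,C(v)^\top C(v'),\qquad0\le\zeta\le W+1.$$
On a soft edge, the two vectors agree in part (a) and have different types, so $\zeta=W$.

Set $s_0=w-W-Lq=L(B-1)q+1$ and $D=Lq/2$. Then \eqref{eq:parameters} holds, $s(v,v)=0\le s_0-D$, and $s=s_0$ on soft edges. By \eqref{eq:codes}, hard edges have $s_0-s\ge Lq-W\ge D$. The remaining pairs have $s-s_0\ge Lq-1-LBK\ge3Lq/4-1\ge D$.
\end{proof}

\subsection{The run of the algorithm}
Fix a precision $\eps\in\{0\}\cup\{2^{-4},2^{-5},\dots\}$. We complete the system of Lemma~\ref{lem:embedding} to a ball problem by setting
$$r=B+\frac{\eps^2}{4B},\qquad\rho=w+r^2,\qquad u=r+\frac{s_0}{r},\qquad y^0=y(v^0).$$
By \eqref{eq:parameters}, $s_0\ge2B\ge r$, and thus $u\ge r+1$. Let $\eta=1/(4N)$ if $\eps=0$, and $\eta=\eps/(9BN)$ otherwise. Choose $d$ so that $d^\top y(v)=-\pi(v)$, where
$$\pi(v^0)=u-r,\qquad\pi(v)=\tfrac12-\eta\rk(v)\in[\tfrac14,\tfrac12]\quad\text{for }v\ne v^0.$$
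This is possible because the rank is linear in the digits and type indicators, the indicators sum to one, and $v^0$ is the only vertex of its type. All data are computable in polynomial time. We call this problem $P(\omega,\eps)$, and we identify vertices with their assignments.

Every NLP subproblem is feasible. Its solution is $r$ for $v\ne v^\dagger$, and it is $\sigma=\sqrt{r^2-B^2}$ at $v^\dagger$. If $\eps=0$, then $r=B$ and $\sigma=0$. If $\eps>0$, then $B<r<B+\eps$ and $0<\sigma<\eps$. In both cases, Step~1 therefore returns
$$a\in\{B,B+\eps\}\ \text{ at }v\ne v^\dagger,\qquad a\in\{0,\eps\}\ \text{ at }v^\dagger.$$
The optimal NLP value is $-u$ at $v^0$ and at least $-r-\frac12\ge-u+\frac12$ elsewhere. Hence $y^0$ is the unique optimal assignment.

\begin{lemma}\label{lem:cuts}
Let $v\ne v^\dagger$ and $a\in\{B,B+\eps\}$. At the assignment $y(v')$, the cut generated at $(a,y(v))$ reads $x\le\phi$, where
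\begin{equation}\label{eq:phi}
\phi=r+\frac{s(v,v')}{a}+\frac{(a-r)^2}{2a}.
\end{equation}
If $v'=v$ or $vv'$ is a hard edge, then $\phi\le u-1$. If $vv'$ is a soft edge and $a>r$, then $\phi<u-\eta$. In all other cases, $\phi\ge u$.
\end{lemma}
\begin{proof}
Write $s=s(v,v')$. By \eqref{eq:cut}, the cut is $2ax\le r^2+a^2+2s$, which gives \eqref{eq:phi}. Thus
$$\phi-u=\frac sa-\frac{s_0}{r}+\frac{(a-r)^2}{2a},\qquad a,r\in[B,B+\eps].$$
From \eqref{eq:parameters} and $\eps\le1/16$, we get $s_0\eps\le BD/8$. If $s\le s_0-D$, then
$$\phi-u\le\frac{s_0-D}{B}-\frac{s_0}{B+\eps}+\frac12\le-\frac DB+\frac{s_0\eps}{B^2}+\frac12\le-\frac{7D}{8B}+\frac12\le-1.$$
If $s\ge s_0+D$, then $\phi-u\ge(s_0+D)/(B+\eps)-s_0/B\ge0$. If $s=s_0$, then
$$\phi-u=\frac{r-a}{a}\Bigl(\frac{s_0}{r}-\frac{a-r}{2}\Bigr),$$
and the last factor is at least $1/2$. This is nonnegative for $a\le r$. If $a>r$, then $\eps>0$, $a-r\ge\eps/2$ and $a\le2B$, so $\phi-u\le-\eps/(8B)<-\eta$.
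\end{proof}

A visit thus takes all hard neighbours out of contention. Rounding up at a trigger has a much smaller effect, which is just enough to let $(0,i,\mathsf{one})$ overtake $(0,i,\mathsf{zero})$. The next lemma makes this precise.

\begin{lemma}\label{lem:run}
Let $2\eps\le\delta\le1/8$, and consider a run of precision $\eps$ on $P(\omega,\eps)$. The run begins by visiting, in order of rank, the vertices selected for a witness $\beta$, where $\beta_i=1$ exactly when Step~1 returns $a>r$ at $(0,i,\mathsf{trigger})$. Each MILP solved before a visit to $v^\dagger$ has a unique solution. If $v^\dagger$ is not selected, the run stops after these visits. If $v^\dagger$ is selected and Step~1 returns $0$ there, the run cycles.
\end{lemma}
\begin{proof}
Let $\mu(v)$ be the optimal value of the current MILP with $y$ fixed to $y(v)$. It equals $-\pi(v)$ minus the smallest upper bound on $x$ at that assignment. Suppose that $v^0$ has been visited and that $v^\dagger$ has not.

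The objective value reported at $v^0$ is within $\eps$ of $-u$, and any other reported value is at least $-u+\frac12-\eps$. Since $v^0$ is isolated, only its own cut restricts it, and \eqref{eq:phi} gives $r\le\phi\le r+\eps$ for that cut. Hence
\begin{equation}\label{eq:bounds}
|\UBD+u|\le\eps,\qquad-u-\eps\le\mu(v^0)\le-u.
\end{equation}
Call a vertex $v\ne v^0$ \emph{blocked} if it or one of its hard neighbours has been visited. Call it \emph{delayed} if a soft neighbour has been visited with $a>r$. By Lemma~\ref{lem:cuts},
\begin{equation}\label{eq:values}
\begin{array}{ll}
\mu(v)\ge-u+\frac12 & \text{if $v$ is blocked},\\[2pt]
\mu(v)>-u-\pi(v)+\eta & \text{if $v$ is delayed},\\[2pt]
\mu(v)=-u-\pi(v) & \text{if $v$ is neither}.
\end{array}
\end{equation}

We argue by induction on the number of visits. Assume that the visited vertices form an initial segment of the selected ones, and let $v$ be the next selected vertex. It depends only on bits $\beta_i$ whose triggers have already been visited. The vertex $v$ is not blocked, since it is selected. It is not delayed either: if it is a trigger, its soft neighbour has not been visited, and if it is $(0,i,\mathsf{zero})$, then $\beta_i=0$. Therefore,
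$$\mu(v)=-u-\pi(v)\le-u-\tfrac14.$$
This is smaller than $\mu(v^0)$ and than the value of any blocked vertex. A vertex $v'$ of higher rank has $\mu(v')\ge-u-\pi(v')>\mu(v)$. A vertex $v'\ne v^0$ of lower rank is blocked, with one possible exception: $v'=(0,i,\mathsf{zero})$ was passed over and $v=(0,i,\mathsf{one})$. In that case, $v'$ is delayed and $\pi(v')=\pi(v)+\eta$, so $\mu(v')>\mu(v)$ by \eqref{eq:values}. Thus $v$ is the unique optimal assignment. By \eqref{eq:bounds}, $\UBD-\LBD\ge\frac14-\eps>\delta$, so the run continues and visits $v$.

Suppose that all selected vertices have been visited and that $v^\dagger$ is not among them. Then every vertex other than $v^0$ is blocked, and $\LBD=\mu(v^0)$. By \eqref{eq:bounds}, $\UBD-\LBD\le2\eps\le\delta$, so the run stops.

Finally, suppose that $v^\dagger$ is visited and that Step~1 returns $0$. The cut \eqref{eq:cut} is
$$2y(v^\dagger)^\top y\le\rho+\|y(v^\dagger)\|^2.$$
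Every binary $y$ satisfies it, because $y(v^\dagger)^\top y\le\|y(v^\dagger)\|^2\le\rho$. Neither the MILP nor $\UBD$ changes, so $v^\dagger$ is returned again and the run cycles.
\end{proof}

\section{Three theoretical results}\label{sec:theory}
We apply Lemma~\ref{lem:run} first to exact runs and then to rounded runs. After that, we compare both with the algorithm that has the ECP fallback.

\subsection{Cycling under a failed constraint qualification}

\begin{theorem}\label{thm:exact}
The problem $\Cyc_0$ is $\EXP$-complete. For each fixed $\delta\in[0,1/8]$, it remains $\EXP$-hard for ball problems with all of the following properties:
\begin{enumerate}[(i)]
\item every NLP subproblem is feasible and has a unique solution;
\item Slater's condition fails at exactly one assignment, which is given with the input;
\item the starting assignment is the unique optimal assignment;
\item every MILP subproblem in the run has a unique solution.
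\end{enumerate}
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:membership}. Let $\Lambda\in\EXP$, and let $M$ ignore its witness. Given $\omega$, construct $P(\omega,0)$. Properties (i) and (iii) were noted before Lemma~\ref{lem:cuts}. Property (ii) holds because $\|y(v)\|^2=\rho$ only for $v=v^\dagger$, and (iv) follows from Lemma~\ref{lem:run} and the redundancy of the cut at $v^\dagger$. Step~1 returns $0$ at $v^\dagger$. By Lemma~\ref{lem:run}, the run therefore cycles if and only if $v^\dagger$ is selected. By Lemma~\ref{lem:greedy}, this happens if and only if $\omega\in\Lambda$.
\end{proof}

\begin{remark}\label{rem:unconstrained}
The linear constraints can be removed if the ball is replaced by a general convex quadratic constraint. Write $Ay\le b$ as $Ay+Gz=b$, where $z$ contains the binary digits of the slacks. Add $\Theta\|Ay+Gz-b\|^2$ with $\Theta>\rho$ to the constraint function, and let $(y,z)$ range over all binary vectors. At assignments that satisfy the equations, the new term and its gradient vanish, so the cuts are unchanged. Any other assignment is infeasible and gives a cut at $x=0$. That cut removes the assignment and does not involve $x$. Being valid, it places no restriction on the feasible assignments. The feasible assignments are thus visited in the same order as before, and cycling remains $\EXP$-hard.
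\end{remark}

Theorem~\ref{thm:exact} has two consequences. First, there is a constant $\lambda>0$ such that no algorithm decides cycling in time $2^{O(\ell^\lambda)}$ on inputs of length $\ell$. This follows by applying the reduction to a language in $\EXP$ that is not decidable in time $2^{O(|\omega|)}$, which exists by the time hierarchy theorem. Second, unless $\PSPACE=\EXP$, no condition that can be checked in polynomial space is both necessary and sufficient for the convergence of OA. This covers conditions that enumerate all assignments, or all tuples of polynomially many assignments, and test each in polynomial space. Constraint qualifications imposed on the subproblems of \eqref{eq:ball} are of this kind, so refining them cannot be expected to give an exact convergence theorem.

\subsection{Cycling under non-exact solutions}

\begin{theorem}\label{thm:rounded}
For each $\eps\in\{2^{-4},2^{-5},\dots\}$, the problem $\Cyc_\eps$ is $\NEXP$-complete. For each fixed $\delta\in[2\eps,1/8]$, it remains $\NEXP$-hard for ball problems in which every assignment satisfies Slater's condition and the starting assignment is the unique optimal one.
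\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:membership}. Let $\Lambda\in\NEXP$ and construct $P(\omega,\eps)$. Since $r>B$, we have $\|y(v)\|^2\le w+B^2<\rho$ for all $v$, so Slater's condition holds at every assignment.

If $\omega\notin\Lambda$, then Lemma~\ref{lem:greedy} shows that $v^\dagger$ is not selected for any witness. By Lemma~\ref{lem:run}, every run stops without repeating an assignment. If $\omega\in\Lambda$, let $\beta$ be an accepted witness. Consider the run that rounds up at the triggers with $\beta_i=1$ and rounds down everywhere else. By Lemmas~\ref{lem:greedy} and~\ref{lem:run}, it visits $v^\dagger$, obtains $a=0$ there, and cycles forever.
\end{proof}

\begin{remark}
Suppose that the NLP solver always rounds down, so that it returns feasible points. The run is then deterministic. Taking $\Lambda\in\EXP$ in the proof shows that predicting cycling is $\EXP$-complete in this case, although Slater's condition holds everywhere.
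\end{remark}

On the problems of Theorem~\ref{thm:rounded}, the exact algorithm converges by \cite{fletcher}, so any cycling is due to rounding. The final failure is the one described in \cite[Sec.~6.1]{tamm}: the subproblem at $v^\dagger$ nearly violates Slater's condition, and an error in the wrong direction prevents separation. Whether $v^\dagger$ is reached, however, is decided by rounding at the triggers, where the subproblems are far from degenerate. Since $\NP\ne\NEXP$, cycling under rounding has no polynomial-size certificates that can be checked in polynomial time. Neither has its absence, since $\NEXP\subseteq\coNP$ would imply $\NP=\coNP=\NEXP$.

\subsection{Finite convergence with the ECP fallback}
We now consider a general problem \eqref{eq:P}, exact solutions and $\delta=0$. The algorithm \emph{with fallback} \cite{kronqvist,tamm} differs from OA only when it does not stop and the MILP solution $(\hat x,\hat y)$ has an assignment that was already visited. This point is infeasible, since otherwise $\UBD\le f(\hat x,\hat y)=\LBD$. The algorithm adds the gradient cut at $(\hat x,\hat y)$ for a most violated constraint and repeats Step~3.

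The sufficiency in the following lemma is the convergence result of \cite[Sec.~6.2]{tamm}. We include a short proof, based on Kelley's argument \cite{kelley}, for this form of the algorithm. The necessity follows from linear programming duality.

\begin{lemma}\label{lem:fallback}
The algorithm with fallback stops after finitely many iterations if and only if, for every optimal solution $(x^*,y^*)$ of \eqref{eq:P}, the point $x^*$ satisfies the KKT conditions of $\mathrm{NLP}(y^*)$.
\end{lemma}
\begin{proof}
Assume that the condition holds but that the algorithm does not stop. Since $\X$ is compact and $\Y$ is finite, there is a sequence of fallback points $z^j=(x^j,\hat y)$ with a common assignment and a common most violated constraint $g_i$, converging to a point $\bar z$. Each $z^{j+1}$ satisfies the cut at $z^j$, so in the limit $\max_lg_l(\bar z)=g_i(\bar z)\le0$. Since $f(z^j)\le f^*$, the point $\bar z$ is optimal. The visit to $\hat y$ therefore gave an optimal solution $(a,\hat y)$ and set $\UBD=f^*$. Let $\lambda_l\ge0$ be KKT multipliers at $a$. Every $x\in\X$ for which $(x,\hat y)$ satisfies the cuts at $(a,\hat y)$ has
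$$c^\top(x-a)\ge-\sum_l\lambda_l\nabla_xg_l(a,\hat y)^\top(x-a)\ge\sum_l\lambda_lg_l(a,\hat y)=0.$$
Hence $\LBD=f(z^j)\ge\UBD$, and the algorithm would have stopped.

Conversely, assume that the algorithm stops, and let $(x^*,y^*)$ be optimal. The last MILP has optimal value $f^*$, so $x^*$ solves the linear program obtained from it by fixing $y=y^*$. Let $h\le0$ be a cut from $g_i$ that is active at $z^*=(x^*,y^*)$. Then $0=h(z^*)\le g_i(z^*)\le0$. Thus $g_i$ is active, and the nonnegative function $g_i-h$ vanishes at $z^*$, which gives $\nabla h=\nabla g_i(z^*)$. The dual solution of the linear program therefore yields KKT multipliers for $\mathrm{NLP}(y^*)$.
\end{proof}

We use Krentel's theorem \cite{krentel} that the following problem is $\PNP$-complete: given a Boolean formula in $\xi_1,\dots,\xi_K$, decide whether it is satisfiable and its lexicographically largest satisfying assignment has $\xi_K=1$.

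\begin{theorem}\label{thm:fallback}
Deciding whether the algorithm with fallback stops on a given ball problem is $\PNP$-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fallback} and Subsection~\ref{subsec:ball}, the algorithm stops if and only if no optimal assignment has $\|y\|^2=\rho$. For each integer $j$ with $0\le j\le\min\{m,\rho\}$, binary search with an $\NP$ oracle gives
$$d_j=\min\{d^\top y\colon y\in\Y,\ \textstyle\sum_ly_l=j\}.$$
Comparing the numbers $d_j-\min\{u,\sqrt{\rho-j}\}$ then decides the condition.

For hardness, take a formula as in Krentel's problem and modify it so that it is also satisfied by $\xi=0$. This does not change the answer, and it provides a starting assignment. Encode a NAND circuit for the formula as in part (a) of the proof of Lemma~\ref{lem:embedding}, and fix its output to $1$. This uses $W$ complementary pairs. Add one variable equal to $\xi_K$, so that $\|y\|^2=W+\xi_K$. Set $\rho=W+1$ and $u=1$, and minimize
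$$-x-\sum_{j=1}^K2^{K-j+1}\xi_j.$$
Every NLP solution is $0$ or $1$, so the unique optimal assignment is given by the lexicographically largest satisfying $\xi$. It has $\|y\|^2=\rho$ exactly when $\xi_K=1$. Since $\PNP$ is closed under complement, the theorem follows.
\end{proof}

The fallback therefore makes finite convergence independent of the starting assignment and of the order of the visits. Predicting it is no harder than solving polynomially many MILPs. On the problems $P(\omega,0)$, a single ECP cut is enough. The cut at $(u,y(v^\dagger))$ gives $x\le u/2$ at $v^\dagger$, after which $\LBD=\UBD=-u$. Deciding in advance whether this one cut will be needed is nevertheless $\EXP$-complete, by Theorem~\ref{thm:exact}.

\section{Conclusion}\label{sec:conclusion}
We have determined how hard it is to predict cycling in the OA algorithm for problems with one continuous variable and one ball constraint. The problem is $\EXP$-complete when the subproblems are solved exactly, and $\NEXP$-complete when their solutions may be rounded in either direction. The reason is that the stored cuts decide which assignments are visited later, and they can encode any computation of exponential length. With the ECP fallback, finite convergence depends only on the optimal solutions, and the complexity falls to $\PNP$. This supports the approach of \cite{tamm}, where cycling is detected and repaired during the run.

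These are worst-case results for the basic algorithm with a prescribed starting assignment. They do not say how often cycling occurs in applications, and they do not cover solvers that add cuts of other kinds. Our construction also uses a growing number of binary variables. We do not know the complexity of predicting cycling when the number of general integer variables is fixed and the number of continuous variables grows.

\end{document}
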